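# Factored Missingness-MDPs: A Sharp Percolation Threshold for Learning from Data Missing Not at Random

Claude

*Autonomous unpublished manuscript*

## Abstract

A *missingness-MDP* (miss-MDP) is a partially observable Markov decision process in which each state feature is either observed exactly or missing. The known guarantees for this model assume known transitions and an identifiable missingness function, and they give no bound polynomial in the number $n$ of features. We study factored miss-MDPs whose transitions and missingness function are local and both *unknown*. Features may be missing not at random (MNAR), each with probability at most $q$. We prove that sample complexity has a sharp threshold, set by site percolation on a graph read off from the missingness graph. If this graph has maximum degree $\Delta$ and $q<1/(\Delta-1)$, polynomially many observations yield an $\varepsilon$-optimal policy, even when the model is unidentifiable. If $q>1/(\Delta-1)$, then $2^{n^{\Omega(1)}}$ observations can be necessary, even with known transitions. On lattices, the threshold is the critical probability of the lattice. In particular, independent self-censoring permits polynomial sample complexity at every rate $q<1$.

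## 1 Introduction

Decisions are often based on many measurements, some of which are absent at any given time. The absences can be informative. A patient with a high fever may be less likely to report a temperature, and a nurse may skip one test because another has failed.

Wendland et al. [2026] introduced *miss-MDPs* to model such problems. Their method estimates the missingness function and then plans in the estimated model. It is probably approximately correct (PAC) if the transitions are known and the missingness function has one of three identifiable types. These types exclude *self-censoring*, where the value of a feature affects whether that feature is observed. Unknown transitions are left for future work. The analysis also waits until every reachable state has been visited, and $n$ features give exponentially many states.

We address the question behind that work: *when can a near-optimal policy be learned from a feasible amount of incomplete data?* We assume that dependencies are local and that each feature has some chance of being observed. Under these assumptions, identifiability turns out to be unnecessary. What matters is whether missing features that interact can form large connected clusters.

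Our contributions are:

1. We define local miss-MDPs and their *interaction graphs*, and state the threshold (Section 3).
2. We give a PAC algorithm with polynomial sample complexity whenever percolation on the interaction graph is subcritical. It allows unknown transitions and arbitrary local MNAR missingness (Section 4).
3. We prove a $2^{n^{\Omega(1)}}$ lower bound on every supercritical graph of bounded degree and polynomial growth. The two results meet at $q=1/(\Delta-1)$ for degree $\Delta$, and at the critical probability for lattices (Section 5).

The results concern the amount of data. We make no claim of computational efficiency.

### Related work

Missing data theory classifies mechanisms [Rubin, 1976] and uses missingness graphs to decide identifiability [Mohan and Pearl, 2021; Nabi et al., 2020]. In sequential problems, Chen et al. [2023] treat tabular MDPs in which whole observations go missing, and Wei et al. [2026] evaluate policies when rewards are MNAR.

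Miss-MDPs with missing rate $q<1$ are *weakly revealing*. With observed rewards, they are therefore learnable by the method of Liu et al. [2022]. The resulting bound is polynomial in the number of states and in $(1-q)^{-n}$. Bounds for large state spaces [Uehara et al., 2022; Zhan et al., 2022] depend on a rank or dimension, and factored transitions can have exponential rank. The classical exponential lower bound of Krishnamurthy et al. [2016] hides the state completely, which $q<1$ forbids.

Without control, hidden variables in a graphical model are no statistical obstacle: the visible distribution can be learned from polynomially many samples [Moitra et al., 2021]. Our threshold arises because the learner must predict the effect of policies it has not tried.

We borrow several techniques. Exploring until local configurations are "known" is due to Kearns and Koller [1999], for fully observed factored MDPs. Expressing the symmetrized divergence of graphical models through local marginals is standard [Santhanam and Wainwright, 2012]. Our use of the next state resembles instruments for nonresponse [d'Haultfœuille, 2010]. The lower bound combines the branching programs of Barrington [1989], the randomization of Kilian [1988], and the observation model of group synchronization [Abbe et al., 2018].

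## 2 Preliminaries

We write $\mathrm{TV}$ for total variation distance. For a vector $s$ and an index set $B$, the restriction is $s_B$. For a product distribution $\mu$, the marginal probability of $s_B$ is $\mu(s_B)$.

**Definition 1** (Miss-MDP; Wendland et al., 2026). A miss-MDP has features $I=\{1,\dots,n\}$, states $S=\times_i S_i$, finitely many actions $A$, an initial distribution $b_0$, transitions $T$, a reward $\varrho$, and a discount factor $\gamma<1$. In state $s$, the *missingness function* $M$ draws indicators $r\in\{0,1\}^n$. The observation is $z$, with $z_i=s_i$ if $r_i=1$ and $z_i=\bot$ otherwise.

We write both $M(r\mid s)$ and $M(z\mid s)$. A *history* is $h_t=(z^{(0)},a^{(0)},\dots,z^{(t-1)},a^{(t-1)})$. A *policy* $\pi$ draws $a^{(t)}$ given $h_t$ and $z^{(t)}$. In a model $\theta=(b_0,T,M)$, its value is
$$V_\theta(\pi)=\mathbb E^\pi_\theta\sum_{t\ge0}\gamma^t\varrho(s^{(t)},a^{(t)}).$$
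The sum over $t<H$ gives $V^H_\theta(\pi)$.

In *site percolation* with parameter $q$, each vertex of a graph is open independently with probability $q$. For $\kappa\in(0,1]$, the graph is *$\kappa$-subcritical at $q$* if, for every vertex and every $\ell\ge1$, the open component of that vertex has more than $\ell$ vertices with probability at most $\kappa^{-1}e^{-\kappa\ell}$. For an infinite connected graph $X$, the *critical probability* $p_c(X)$ is the infimum of the parameters at which an infinite open component exists.

## 3 Missingness in factored MDPs

**Definition 2** (Local miss-MDP). A *structure* specifies domains of size at most $k$, a set $I_{\rm always}$ of always observed features, and parent sets $\mathrm{pa}_T(i),\mathrm{pa}_S(i)\subseteq I$ and $\mathrm{pa}_R(i)\subseteq\{1,\dots,i-1\}$. A model with this structure has a product distribution $b_0$ and satisfies
$$T(s'\mid s,a)=\prod_i T_i(s'_i\mid s_{\mathrm{pa}_T(i)},a),\qquad M(r\mid s)=\prod_i M_i(r_i\mid s_{\mathrm{pa}_S(i)},r_{\mathrm{pa}_R(i)}).$$
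It has *missing rate* $q\in(0,1)$ if $M_i(0\mid\cdot)\le q$ for all $i$, and $M_i(0\mid\cdot)=0$ for $i\in I_{\rm always}$.

The sets $\mathrm{pa}_S(i)$ and $\mathrm{pa}_R(i)$ give the parents of the node $R_i$ in the missingness graph. The undirected *dependency graph* joins $i$ to $\mathrm{pa}_T(i)$, and to every $j$ such that $S_j$ or $R_j$ is an ancestor of $R_i$. The structure is *$D$-local* if this graph has maximum degree at most $D$.

Self-censoring, dependent indicators and deterministic transitions are all allowed. A complete observation may have probability as small as $(1-q)^n$.

**Example 1.** Let one binary feature be redrawn independently at each step. In one model, its values $0,1$ have probabilities $\frac12,\frac12$ and are observed with probabilities $\frac12,\frac12$. In another, they have probabilities $\frac23,\frac13$ and are observed with probabilities $\frac38,\frac34$. Both models generate the same distribution of histories. Thus neither $T$ nor $M$ is identifiable.

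> **Problem statement.** The learner knows a $D$-local structure, $q$, $\gamma$, and a reward
> $$\varrho(s,a)=\varrho_1(s_{I_{\rm always}},a)+\varrho_2(s),\qquad \varrho_1,\varrho_2\in[0,1].$$
> The function $M$ is unknown. If $\varrho_2=0$, then $b_0$ and $T$ may be unknown too. The learner collects finite histories from $b_0$ under policies of its choice. Given $\varepsilon,\delta\in(0,1)$, it must return, with probability at least $\delta$, a policy $\pi^*$ with $\sup_\pi V_\theta(\pi)-V_\theta(\pi^*)\le\varepsilon$.

The *sample complexity* is the worst-case number of observations collected. We call it *polynomial* if it is polynomial in $n$, $|A|$, $\frac1{1-\gamma}$, $\frac1\varepsilon$ and $\log\frac1{1-\delta}$.

**Remark 1** (Rewards). Some restriction on rewards is necessary. Take a fresh fair bit $b$ that is missing with probability $q$, two constant features numbered $0,1$, and an unknown bit $c$. Feature $j$ goes missing with probability $q$ if $b$ is missing and $b\oplus c=j$, and is otherwise observed. Histories carry no information about $c$. For the reward $\mathbf 1_{a=b}$ and $\varepsilon<q^2/2$, no policy is $\varepsilon$-optimal for both values of $c$.

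### 3.1 Interaction graphs

The *scope* of the factor $M_i$ is $F_i=\{i\}\cup\mathrm{pa}_S(i)\cup\mathrm{pa}_R(i)$. A feature is *relevant* if it lies in some parent set, of any of the three kinds. It is *active* if it is relevant and not in $I_{\rm always}$.

**Definition 3** (Interaction graph). The interaction graph $G$ has the active features as vertices. Two of them are adjacent if they lie in a common scope. The *clusters* of an observation are the connected components of its missing active features in $G$.

The transitions contribute no edges to $G$.

**Example 2.** Suppose that $\mathrm{pa}_R(i)=\emptyset$ and $\mathrm{pa}_S(i)\subseteq\{i\}\cup I_{\rm always}$ for all $i$. We call this *independent self-censoring*. Then $G$ has no edges. If instead the features form panels of bounded size, with arbitrary MNAR dependence inside each panel and none between panels, then $G$ has bounded components.

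### 3.2 The threshold

**Theorem 1** (Percolation threshold). Let $\Delta\ge3$ and $q\in(0,1)$. Consider local miss-MDPs with missing rate $q$ whose interaction graph has maximum degree at most $\Delta$.

- **(a)** If $q<1/(\Delta-1)$, then for all fixed $D$ and $k$ the sample complexity is polynomial.
- **(b)** If $q>1/(\Delta-1)$, there are constants $D,k,\varepsilon,c>0$ such that, for infinitely many $n$, every learner with $\delta=\frac12$ needs at least $2^{n^c}$ observations. This holds with known $b_0$ and $T$, four actions, $\varrho_2=0$ and $\frac1{1-\gamma}\le n$.

For interaction graphs that are subgraphs of $\mathbb Z^d$, with $d\ge2$, both statements hold with $p_c(\mathbb Z^d)$ in place of $1/(\Delta-1)$.

Appendix C derives Theorem 1 from the results of the next two sections.

## 4 Approximating miss-MDPs below the threshold

Fix $D,k,q,\kappa$, and let $G$ be $\kappa$-subcritical at $q$. Constants in $O(\cdot)$ depend only on these four numbers. All models in this section have the given structure and missing rate $q$.

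**Outline.** By Example 1, we cannot estimate $\theta$ itself. We estimate the distribution of two consecutive observations on small sets of features. Section 4.1 shows that any model matching these distributions predicts values correctly. Section 4.2 shows how to collect the data.

**Windows.** For $B\subseteq I$, let $B^{+j}$ be the set of features within distance $j$ of $B$ in the dependency graph. Given $s$ and $a$, the distributions of $z_B$ and of the next values $s'_B$ depend on $s$ only through $s_{B^{+1}}$.

Fix an integer $\ell\ge\ln(2n)$. A *core* is a single feature, or a connected set of at most $\ell$ vertices of $G$. A *window* is a set $W=C^{+3}$ for a core $C$. Since $G$ has degree at most $D^2$, there are at most $n(D^2+1)^{2\ell}$ cores. Also $|C^{+6}|=O(\ell)$. We can therefore fix an integer $K=e^{O(\ell)}$ with $K\ge e^\ell$ such that, for every core $C$,
$$\#\text{cores}\le K,\qquad (k+1)^{|C^{+6}|}\le K,\qquad (1-q)^{|C^{+6}|}\ge 1/K. \tag{1}$$
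Set $\alpha=K^{-14}$.

**Local agreement.** For a state $x$ and actions $a,a'$, draw
$$s\sim T(x,a),\quad z\sim M(s),\quad y\sim T(s,a'),\quad z'\sim M(y).$$
Let $P^W_\theta(x,a,a')$ be the distribution of $(z_W,z'_W)$. It depends on $x$ only through $x_{W^{+3}}$. To include $b_0$, we add a fully observed dummy state $s^{(-1)}=*$ with $T(*,a)=b_0$.

We say that $\hat\theta$ *agrees with $\theta$ at $x$* if
$$\mathrm{TV}\big(P^W_\theta(x,a,a'),P^W_{\hat\theta}(x,a,a')\big)\le\alpha\quad\text{for all windows }W\text{ and all }a,a'.$$

### 4.1 From local agreement to values

**Lemma 1** (Exchanging one step). There is $\omega=O(n^2e^{-\kappa\ell/3})$ with the following property. If $\hat\theta$ agrees with $\theta$ at $x$, then for all $a,a'$ the distributions
$$J(z,y)=\sum_s T(s\mid x,a)M(z\mid s)\hat T(y\mid s,a'),$$
$$\hat J(z,y)=\sum_s \hat T(s\mid x,a)\hat M(z\mid s)\hat T(y\mid s,a')$$
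satisfy $\mathrm{TV}(J,\hat J)\le\omega$.

Both distributions use $\hat T$ in the last step. With $T$ in the last step of $J$, the claim would fail in Example 1. The two models may disagree about the missing values, but the disagreement almost vanishes after one transition of $\hat\theta$. This lets us exchange the models one time step after another.

**Lemma 2** (Bounding the value difference). Suppose that $\varrho_2=0$ or $(\hat b_0,\hat T)=(b_0,T)$. For every policy $\pi$,
$$|V^H_\theta(\pi)-V^H_{\hat\theta}(\pi)|\le 2H\Big(H|A|\omega+\sum_{t=-1}^{H-2}\mathbb P^\pi_\theta\big(\hat\theta\text{ does not agree with }\theta\text{ at }s^{(t)}\big)\Big).$$

The proofs are in Appendices A.2 and A.3.

### 4.2 Computing a policy with the approximations

**Occurrence counts.** A *context* is a triple $(t,W,v)$, where $-1\le t\le H-2$, $W$ is a window, and $v$ assigns values to $W^{+3}$. For $t=-1$, the assignment is empty. There are at most $HK^2$ contexts.

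A *probe* $(\pi,t,a,a')$ follows $\pi$ until it observes $z^{(t)}$, and then plays $a$ and $a'$. If $z^{(t)}$ shows the values $v$ on all of $W^{+3}$, we record $(z_W^{(t+1)},z_W^{(t+2)})$ as a sample for $(t,W,v)$ and $(a,a')$.

A context is *known* once it has $N_1$ samples for every action pair. A model $\hat\theta$ is *consistent* if, for every known context and action pair, $P^W_{\hat\theta}(v,a,a')$ is within total variation $\alpha/2$ of the empirical distribution of the first $N_1$ samples. If $b_0$ and $T$ are given, consistent models must use them.

**The algorithm.** The parameters $H,\ell,N_1,N_2$ are set in Appendix A.4.

1. Look for a policy $\pi$ and two consistent models whose $H$-step values for $\pi$ differ by more than $\varepsilon/4$.
2. If they exist, run every probe $(\pi,t,a,a')$ exactly $N_2$ times and return to step 1. Do this for at most $HK^2$ rounds.
3. Return an optimal $H$-step policy of any consistent model.

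For rational inputs, steps 1 and 3 reduce to finitely many systems of polynomial inequalities. They can thus be carried out in finite time.

**Fixed datasets.** The uniformly random policy $\pi^{\rm rand}$ is *$\lambda$-fair* if, for all $t$, $B\subseteq I$ and $v$,
$$\mathbb P_\theta^{\pi^{\rm rand}}(s^{(t)}_B=v)\ge\lambda^{|B|}\sup_\pi\mathbb P_\theta^\pi(s^{(t)}_B=v).$$
This allows full states to be exponentially rare.

**Theorem 2** (PAC guarantee below the threshold). For fixed $D,k,q,\kappa$, the algorithm solves the learning problem with polynomial sample complexity. If $\pi^{\rm rand}$ is $\lambda$-fair for a fixed $\lambda>0$, then step 3 alone gives the same guarantee on a polynomial-size dataset collected by $\pi^{\rm rand}$.

A graph with bounded components is subcritical at every $q$, with $\kappa$ depending only on the component size. This gives the following.

**Corollary 1** (Self-censoring). Local miss-MDPs with either type of missingness in Example 2 have polynomial sample complexity at every fixed rate $q<1$.

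The degree of these polynomials depends on the fixed parameters, and we have not optimized it.

## 5 Hard miss-MDPs above the threshold

An infinite connected graph has *polynomial growth* if the balls of radius $L\ge2$ around some vertex $o$ have at most $L^{O(1)}$ vertices.

**Theorem 3** (Lower bound above the threshold). Let $X$ be an infinite connected graph of bounded degree and polynomial growth, and let $p_c(X)<q<1$. Then the conclusion of Theorem 1(b) holds for interaction graphs that are balls of $X$. The hard models have no self-censoring, and $\pi^{\rm rand}$ is $\frac1{120}$-fair in each of them.

The construction hides a key $x^*\in\{0,1\}^m$ in the missingness function. When the agent enters the key, a large cluster can reveal a hidden bit. For every other input, the observations carry no information about which key is the correct one.

**The branching program.** Let $m\ge2$ be a power of two and let $L=m^2$. Write $\mathfrak S_5$ for the permutations of $\{1,\dots,5\}$. Applied to a conjunction of $m$ bits, the theorem of Barrington [1989] gives indices $j(1),\dots,j(L)$ and permutations $g_l^0,g_l^1\in\mathfrak S_5$ with the following property. The product $g_1^{y_{j(1)}}\cdots g_L^{y_{j(L)}}$ is the cycle $(1\,2\,3\,4\,5)$ if $y=1^m$, and the identity otherwise.

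Let $g_l(x)=g_l^1$ if $x_{j(l)}=x^*_{j(l)}$, and $g_l(x)=g_l^0$ otherwise. Put $\Pi_l(x)=g_1(x)\cdots g_l(x)$, with $\Pi_0=\mathrm{id}$. Then
$$\Pi_L(x^*)=(1\,2\,3\,4\,5),\qquad \Pi_L(x)=\mathrm{id}\quad\text{for }x\ne x^*. \tag{2}$$

**States and transitions.** Let $G$ be the ball of radius $L$ around $o$, and let $|v|$ be the distance from $o$ to $v$. An action consists of a bit to *write* and a *guess* in $\{\mathrm{id},(2\,3)\}$. We set $\gamma=1-1/m$. The features are as follows.

- **Registers.** Each edge of $G$ has its own always observed shift register of $m$ bits, initially zero. All registers hold the same word $x$, consisting of the last $m$ written bits.
- **Spins.** Each vertex $v$ has a feature $\sigma_v$, redrawn independently at every step. The root spin $\sigma_o$ is uniform on $\{\mathrm{id},(2\,3)\}$. All other spins are uniform on $\mathfrak S_5$.
- **Score.** An always observed bit, initially zero, records whether the previous guess matched the previous $\sigma_o$. The reward is the score.
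- **Flags.** These are features with a constant value, described next.

**Missingness.** Each spin goes missing independently with probability $q$. Missing spins emit *signals*:

- Orient each edge $uv$ so that $|u|\le|v|$. If both spins are missing, the edge emits $\sigma_u^{-1}g_{|v|}(x)\sigma_v$ when $|u|<|v|$, and $\sigma_u^{-1}\sigma_v$ when $|u|=|v|$.
- A vertex with $|v|=L$ emits $\sigma_v^{-1}(1)$ if its spin is missing.

For each signal and each of its at most 120 possible values, there are $f$ flags, where $f$ is a constant. If the signal is emitted with that value, each of these flags goes missing independently with probability $q$. Otherwise they are observed. Appendix B.1 analyzes this construction.

To reach the threshold $1/(\Delta-1)$, we need graphs that percolate almost as easily as a tree but grow polynomially.

**Lemma 3.** For $\Delta\ge3$ and $1/(\Delta-1)<q<1$, there is an infinite connected graph $X$ of maximum degree at most $\Delta$ and polynomial growth with $p_c(X)<q$.

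## 6 Conclusion

For local miss-MDPs on bounded-degree graphs and on lattices, percolation of missing features marks the boundary of polynomial sample complexity. Below the threshold, any model that fits the local statistics yields a near-optimal policy, whether or not its parameters are correct. Above it, the information needed for control can be absent from every local statistic.

We leave open the critical rate itself, unknown structure, and efficient model fitting. Our hard models use edges between indicators, so it also remains open whether conditionally independent indicators can be hard.

## References

- E. Abbe, L. Massoulié, A. Montanari, A. Sly, N. Srivastava. Group synchronization on grids. *Mathematical Statistics and Learning*, 2018.
- T. Antunović, I. Veselić. Sharpness of the phase transition and exponential decay of the subcritical cluster size for percolation on quasi-transitive graphs. *Journal of Statistical Physics*, 2008. arXiv:0707.1089.
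- D. A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *Journal of Computer and System Sciences*, 1989.
- M. Chen, Y. Bai, H. V. Poor, M. Wang. Efficient RL with impaired observability: Learning to act with delayed and missing state observations. *NeurIPS*, 2023.
- X. d'Haultfœuille. A new instrumental method for dealing with endogenous selection. *Journal of Econometrics*, 2010.
- S. Janson. On percolation in random graphs with given vertex degrees. *Electronic Journal of Probability*, 2009. arXiv:0804.1656.
- M. Kearns, D. Koller. Efficient reinforcement learning in factored MDPs. *IJCAI*, 1999.
- J. Kilian. Founding cryptography on oblivious transfer. *STOC*, 1988.
- A. Krishnamurthy, A. Agarwal, J. Langford. PAC reinforcement learning with rich observations. *NeurIPS*, 2016.
- Q. Liu, A. Chung, C. Szepesvári, C. Jin. When is partially observable reinforcement learning not scary? *COLT*, 2022.
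- K. Mohan, J. Pearl. Graphical models for processing missing data. *Journal of the American Statistical Association*, 2021.
- A. Moitra, E. Mossel, C. Sandon. Learning to sample from censored Markov random fields. arXiv:2101.06178, 2021.
- R. Nabi, R. Bhattacharya, I. Shpitser. Full law identification in graphical models of missing data: Completeness results. *ICML*, 2020.
- D. B. Rubin. Inference and missing data. *Biometrika*, 1976.
- N. Santhanam, M. J. Wainwright. Information-theoretic limits of selecting binary graphical models in high dimensions. *IEEE Transactions on Information Theory*, 2012.
- M. Uehara, A. Sekhari, J. D. Lee, N. Kallus, W. Sun. Provably efficient reinforcement learning in partially observable dynamical systems. arXiv:2206.12020, 2022.
- Z. Wei, A. Qu, R. Miao. Off-policy evaluation for missingness-aware policies in MDPs with rewards missing not at random. arXiv:2606.20206, 2026.
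- J. Wendland, M. Zubia, R. Andriushchenko, M. F. L. Galesloot, M. Češka, H. von Kleist, T. D. Simão, M. Weininger, N. Jansen. Missingness-MDPs: Bridging the theory of missing data and POMDPs. arXiv:2605.12262, 2026.
- W. Zhan, M. Uehara, W. Sun, J. D. Lee. PAC reinforcement learning for predictive state representations. arXiv:2207.05738, 2022.

## A Proofs for Section 4: learning below the threshold

**Outline.** Appendix A.1 factorizes observations over clusters. Appendices A.2 and A.3 prove Lemmas 1 and 2, and Appendix A.4 proves Theorem 2.

### A.1 Missing clusters

Generate the indicators in order from independent uniform coins in $[0,1]$, setting $r_i=0$ when coin $i$ is below $M_i(0\mid\cdot)$. A feature whose coin is at least $q$ is observed. This has two consequences, for every state.

- A set $B$ is fully observed with probability at least $(1-q)^{|B|}$.
- Some cluster has more than $\ell$ features with probability at most $\tau:=n\kappa^{-1}e^{-\kappa\ell}$.

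Note that $n\le K$ and $1/K\le\tau$.

Let $\mu$ be a product distribution and $Q(z)=\sum_s\mu(s)M(z\mid s)$. We only consider $z$ that show all of $I_{\rm always}$. For a cluster $C$ of $z$, let $I_C=\{i:F_i\cap C\ne\emptyset\}$. These sets are disjoint for different clusters. Moreover, every parent of a factor $M_i$ with $i\in I_C$ either lies in $C$ or is observed in $z$.

We may therefore define $\Phi_C(c,z)\le1$ as the product of the factors $M_i$, $i\in I_C$, evaluated at $z$ with the values $s_C=c$ filled in. Put
$$Q_C(z)=\sum_c\mu(c)\Phi_C(c,z),\qquad \beta_C(c)=\frac{\mu(c)\Phi_C(c,z)}{Q_C(z)}.$$
Summing out the missing values gives
$$Q(z)=\prod_{i:\,z_i\ne\bot}\mu_i(z_i)\ \prod_{i\notin\bigcup_C I_C}M_i(r_i\mid z_{\mathrm{pa}_S(i)},r_{\mathrm{pa}_R(i)})\ \prod_C Q_C(z). \tag{3}$$
Given $z$, the values on different clusters are independent, with distributions $\beta_C$.

Let $W=C^{+3}$. Both $Q_C(z)$ and the event that $C$ is a cluster are determined by $z_W$. For a pattern $\bar z$ on $W$ in which $C$ is a cluster,
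$$Q(z_W=\bar z)\le Q_C(\bar z). \tag{4}$$
Indeed, given $s_C=c$, this pattern requires the coins of $I_C$ to fall in a set of probability $\Phi_C(c,\bar z)$.

### A.2 Exchanging one step (Lemma 1)

*Proof.* Let $\mu=T(x,a)$ and $\hat\mu=\hat T(x,a)$, which are product distributions. Let $P$ and $\hat P$ be the distributions of $(s,z,y,z')$ in the two models. Hats mark quantities of $\hat\theta$, and we suppress $a'$.

**Step 1: The observation distributions are close.** We show that
$$\mathrm{TV}(Q,\hat Q)=O(\sqrt{n\ell\tau}+\tau). \tag{5}$$

For this step only, smooth both models. Mix each $\mu_i$ and $\hat\mu_i$ with the uniform distribution, giving the latter weight $\alpha$. For $i\notin I_{\rm always}$, mix $M_i$ and $\hat M_i$ in the same way with the constant missing probability $q$. This preserves the structure and the missing rate. It moves each of $Q,\hat Q$ by at most $2n\alpha$, so their marginals on any window now differ by at most $5n\alpha$.

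The smoothed distributions have the same support. On that support, every factor $\mu_i$, $M_i$, $\hat\mu_i$, $\hat M_i$ is at least $e^{-\Lambda}$, where
$$\Lambda=-\ln\big(\alpha\min\{1/k,q,1-q\}\big)=O(\ell).$$
Hence $\ln Q\ge-2n\Lambda$.

By (3), $\ln Q(z)$ is a sum of nonpositive terms of three kinds:

- one term for each feature $i$, collecting its contributions to the first two products;
- one term for each core $C$, equal to $\ln Q_C(z)$ if $C$ is a cluster and to zero otherwise;
- a remainder from the clusters with more than $\ell$ features.

Every term lies in $[-2n\Lambda,0]$. There are at most $2K$ terms of the first two kinds, and each depends on a single window. The remainder is nonzero with probability at most $\tau$ under either distribution. Therefore
$$|\mathbb E_Q\ln Q-\mathbb E_{\hat Q}\ln Q|\le2n\Lambda(10Kn\alpha+\tau)\le22n\Lambda\tau.$$
The same bound holds for $\ln\hat Q$. Thus
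$$\mathrm{KL}(Q\|\hat Q)+\mathrm{KL}(\hat Q\|Q)=\sum_z(Q-\hat Q)(z)\,(\ln Q-\ln\hat Q)(z)\le44n\Lambda\tau.$$
Pinsker's inequality gives (5), since undoing the smoothing costs $4n\alpha\le4\tau$.

**Step 2: Exchanging one cluster.** Fix an observation $\bar z$ with $Q(\bar z),\hat Q(\bar z)>0$, and a cluster $C$ of $\bar z$ with $|C|\le\ell$. Define
$$W=C^{+3},\qquad Y=\{i:\mathrm{pa}_T(i)\cap C\ne\emptyset\},\qquad B=\{\text{relevant features in }W\setminus C\}.$$
Let $u$ assign values to $B$, with $\mu(u)>0$, and suppose that $u$ matches $\bar z$ on the features that $\bar z$ shows. Write $\hat T_Y(w\mid c,u)$ for the probability under $\hat T$ that $y_Y=w$, given $s_C=c$ and $s_B=u$. We claim that
$$e_C(\bar z,u):=\frac12\sum_w\Big|\sum_c(\beta_C-\hat\beta_C)(c)\,\hat T_Y(w\mid c,u)\Big|\le\frac{4\alpha K^3}{\mu(u)Q_C(\bar z)}. \tag{6}$$

Let $\varphi_c(w)$ be the probability that $z'$ shows the values $w$ on all of $Y$, given a state $s$ with $s_C=c$ and $s_B=u$. It does not depend on the rest of $s$, because $Y^{+2}\subseteq W$. The coordinates of $y$ are independent given $s$, and those outside $Y$ have no parent in $C$. Consequently,
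$$\varphi_c(w)=T_Y(w\mid c,u)\,\chi(w),\qquad \hat\varphi_c(w)=\hat T_Y(w\mid c,u)\,\hat\chi(w), \tag{7}$$
where $\chi(w)$ and $\hat\chi(w)$ are the conditional probabilities of observing all of $Y$. They are at least $1/K$ and *do not depend on $c$*.

For any event $E$ determined by $z_W$, agreement implies
$$P(E)\,\big\|P(z'_W\in\cdot\mid E)-\hat P(z'_W\in\cdot\mid E)\big\|_1\le2\alpha+|P(E)-\hat P(E)|\le4\alpha. \tag{8}$$
If $\hat P(E)=0$, this holds for any choice of the second conditional distribution. We apply (8) twice.

First, let $E_c$ be the event that $z$ shows $c$ on $C$ and $u$ on $B$. Then $P(E_c)\ge\mu(c)\mu(u)/K$, so
$$\mu(c)\|\varphi_c-\hat\varphi_c\|_1\le\frac{4\alpha K}{\mu(u)}.$$
We have $\beta_C(c)\le\mu(c)/Q_C(\bar z)$, and there are at most $K$ values of $c$. Hence
$$\sum_c\beta_C(c)\|\varphi_c-\hat\varphi_c\|_1\le\frac{4\alpha K^2}{\mu(u)Q_C(\bar z)}. \tag{9}$$

Second, let $E$ be the event that $z$ shows $u$ on $B$ and has the same indicators as $\bar z$ on $I_C$. These requirements are compatible, because $\bar z$ shows every relevant feature in $I_C\setminus C$.

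On $E$, the factors indexed by $I_C$ multiply to $\Phi_C(s_C,\bar z)$, since their parents outside $C$ lie in $B$ and are shown by $\bar z$. No other factor of $M$ involves $C$. Given $E$, the values $s_C$ thus have distribution $\beta_C$ under $P$, and $\hat\beta_C$ under $\hat P$. Requiring the coins of $B\setminus I_C$ to be at least $q$ shows that $P(E)\ge\mu(u)Q_C(\bar z)/K$. By (8),
$$\Big\|\sum_c\beta_C(c)\varphi_c-\sum_c\hat\beta_C(c)\hat\varphi_c\Big\|_1\le\frac{4\alpha K}{\mu(u)Q_C(\bar z)}. \tag{10}$$

Together, (9) and (10) give
$$\Big\|\sum_c(\beta_C-\hat\beta_C)(c)\,\hat\varphi_c\Big\|_1\le\frac{8\alpha K^2}{\mu(u)Q_C(\bar z)}.$$
Dividing coordinate $w$ by $\hat\chi(w)\ge1/K$ and using (7) proves (6).

**Step 3: Exchanging all clusters.** A maximal coupling of $Q$ and $\hat Q$ gives
$$\mathrm{TV}(J,\hat J)\le\mathrm{TV}(Q,\hat Q)+\sum_z\min\{Q(z),\hat Q(z)\}\,\mathrm{TV}\big(J(\cdot\mid z),\hat J(\cdot\mid z)\big). \tag{11}$$
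Define the subprobability measure
$$\nu(z,s,\hat s)=\min\{Q(z),\hat Q(z)\}\,P(s\mid z)\,\hat P(\hat s\mid z).$$
Its marginals on $(z,s)$ and $(z,\hat s)$ are dominated by $P$ and $\hat P$, respectively.

Given $z$, order its clusters as $C_1,C_2,\dots$, and replace $\beta_{C_j}$ by $\hat\beta_{C_j}$ one at a time. Conditional on the state outside $C_j$, the $j$-th replacement affects only the coordinates of $y$ that have a parent in $C_j$. The other coordinates are independent of these. So the sum in (11) is at most
$$\int\sum_j e_{C_j}(z,u_j)\,d\nu,$$
where $u_j$ takes its values from $\hat s$ on $C_1,\dots,C_{j-1}$ and from $s$ elsewhere. Here $e_C\le1$ is defined as in (6) for clusters of any size.

Put $\xi=K^{-3}$. Call $(z,s,\hat s)$ *typical* if:

- every cluster $C$ has $|C|\le\ell$ and $Q_C(z)\ge\xi$;
- every window $W$ has $\mu(s_W)\ge\xi$ and $\hat\mu(\hat s_W)\ge\xi$.

By (1) and (4), the other triples have total mass at most $\tau+3K^2\xi\le4\tau$.

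For a typical triple, agreement gives
$$\mu(\hat s_W)\ge P(W\text{ is shown as }\hat s_W)\ge\frac{\hat\mu(\hat s_W)}K-\alpha\ge\frac\xi{2K}.$$
Each coordinate of $u_j$ comes from $s$ or $\hat s$. With $W=C_j^{+3}$, it follows that $\mu(u_j)\ge\mu(s_W)\mu(\hat s_W)\ge\xi^2/(2K)$. Then (6) yields
$$e_{C_j}(z,u_j)\le8\alpha K^4\xi^{-3}=8/K\le8\tau.$$

There are at most $n$ clusters, so the sum in (11) is at most $12n\tau$. With (5), we obtain
$$\mathrm{TV}(J,\hat J)=O(\sqrt{n\ell\tau}+n\tau)=O(n^2e^{-\kappa\ell/3}).\qquad\blacksquare$$

### A.3 Bounding the value difference (Lemma 2)

*Proof.* Fix $t\le H$. For $0\le j\le t$, run $\pi$ in the process that generates $(s^{(i)},z^{(i)})$ by $\theta$ for $i<j$ and by $\hat\theta$ for $i\ge j$. Let $\mathcal L_j$ be the resulting distribution of $(h_t,s^{(t)})$.

Processes $j$ and $j+1$ both follow $\theta$ up to the state $s^{(j-1)}=x$ and the action $a^{(j-1)}=a$. Given this past, the triple $(z^{(j)},a^{(j)},s^{(j+1)})=(z,a',y)$ has probability $\pi(a'\mid h_j,z)\hat J(z,y)$ in process $j$, and $\pi(a'\mid h_j,z)J(z,y)$ in process $j+1$. Afterwards both processes use the same kernel, which does not involve $s^{(j)}$.

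Summing Lemma 1 over $a'$ gives
$$\mathrm{TV}(\mathcal L_j,\mathcal L_{j+1})\le|A|\omega+\mathbb P^\pi_\theta\big(\hat\theta\text{ does not agree with }\theta\text{ at }s^{(j-1)}\big).$$
Thus $\mathrm{TV}(\mathcal L_0,\mathcal L_t)$ is at most the expression in parentheses in Lemma 2.

The distribution $\mathcal L_0$ is that of $\hat\theta$. Under $\mathcal L_t$, the history $h_t$ is distributed as in $\theta$. So is $s^{(t)}$ if $(\hat b_0,\hat T)=(b_0,T)$. The value $V^H$ consists of $H$ terms $\varrho_1$, which are functions of $h_H$, and $H$ terms $\varrho_2(s^{(t)})$. Each term lies in $[0,1]$, which proves the bound. $\blacksquare$

### A.4 Computing $\varepsilon$-optimal policies (Theorem 2)

*Proof.* **Parameters.** Let $\eta=1-\delta$ and
$$H=\Big\lceil\frac1{1-\gamma}\ln\frac8{\varepsilon(1-\gamma)}\Big\rceil,$$
so that $0\le V_\theta-V^H_\theta\le\varepsilon/4$. Choose $\ell=O(\log(2nH|A|/\varepsilon))$ such that $H|A|\omega\le\varepsilon/(32H)$. Set
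$$\zeta=\frac\varepsilon{32H^2K^2},\qquad N_1=\Big\lceil\frac2{\alpha^2}\Big(K^2+\ln\frac{2H^2K^4|A|^2}\eta\Big)\Big\rceil,\qquad N_2=\Big\lceil\frac{8KN_1}\zeta\Big\rceil.$$
Since $K=e^{O(\ell)}$, both $N_1$ and $N_2$ are polynomial. The algorithm collects at most $HK^2\cdot H|A|^2N_2\cdot(H+1)$ observations.

**The true model stays consistent.** Whether a probe yields a sample for $(t,W,v)$ is decided at time $t$. Given the past, that sample has distribution $P^W_\theta(v,a,a')$. Successive samples for one context and action pair can therefore be regarded as entries of an i.i.d. sequence drawn in advance.

A sample has at most $K^2$ possible values. By Hoeffding's inequality and a union bound over sets of values, the empirical distribution is more than $\alpha/2$ away with probability at most $2^{K^2}e^{-N_1\alpha^2/2}$. Hence, with probability at least $1-\eta/2$, the model $\theta$ is consistent throughout. Assume this from now on.

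**Covered policies.** Call $\pi$ *covered* if every context $(t,W,v)$ with $\mathbb P^\pi_\theta(s^{(t)}_{W^{+3}}=v)>\zeta$ is known.

A consistent $\hat\theta$ agrees with $\theta$ at $s^{(t)}$ whenever all contexts matching $s^{(t)}$ at time $t$ are known. For a covered policy, the sum in Lemma 2 is thus at most $HK^2\zeta=\varepsilon/(32H)$. Therefore
$$|V^H_\theta(\pi)-V^H_{\hat\theta}(\pi)|\le\varepsilon/8\quad\text{for all covered }\pi\text{ and consistent }\hat\theta. \tag{12}$$

**Each round makes progress.** By (12), a policy found in step 1 is not covered. So some unknown context has probability greater than $\zeta$ under it. Each probe for that time step yields a sample for this context with probability at least $\zeta/K$.

For each action pair, a Chernoff bound shows that fewer than $N_1$ samples arise with probability at most $e^{-N_1}$. With probability at least $1-\eta/2$, every round therefore makes a new context known. There are at most $HK^2$ contexts, so when step 3 is reached, step 1 has no solution.

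**The returned policy.** At that point, the chosen model $\hat\theta$ is within $\varepsilon/4$ of $\theta$ on the $H$-step value of every policy. For every $\pi$,
$$V_\theta(\pi^*)\ge V^H_{\hat\theta}(\pi^*)-\frac\varepsilon4\ge V^H_{\hat\theta}(\pi)-\frac\varepsilon4\ge V^H_\theta(\pi)-\frac\varepsilon2\ge V_\theta(\pi)-\frac{3\varepsilon}4.$$

**Fixed datasets.** Take histories of $\pi^{\rm rand}$ with $H+1$ observations each. The actions of $\pi^{\rm rand}$ can be drawn in advance, so each history serves as a probe for every $t$.

Consider a context that has probability greater than $\zeta$ under some policy. Each history gives it a sample for $(a,a')$ with probability at least $\zeta\lambda^{O(\ell)}/(K|A|^2)$, which is inverse polynomial. By a Chernoff bound, polynomially many histories make all such contexts known with probability at least $1-\eta/2$. Then every policy is covered, and (12) gives the same conclusion. $\blacksquare$

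## B Proofs for Section 5: hardness above the threshold

### B.1 The lower bound (Theorem 3)

*Proof.* **Constants.** Let $\Delta$ be the maximum degree of $X$. Fix $q'\in(p_c(X),q)$, and let $p>0$ be the probability that $o$ lies in an infinite open component at parameter $q'$. Choose $f$ such that
$$q\big(1-(1-q)^f\big)^{\Delta+1}\ge q',$$
and set $\varepsilon=p/32$. None of these depends on $m$.

**The structure.** The indicator of a flag depends on at most two spins, their indicators, and one bit of its own edge's register. Each spin and each register bit affects boundedly many features. The structure is thus $D$-local for a constant $D$, with $k=120$. It has missing rate $q$ and no self-censoring.

Flags are not relevant, and the registers and score are always observed. So the active features are exactly the spins, and the interaction graph is $G$. Polynomial growth gives $m\le n\le m^{O(1)}$. Only the numerical values of $M$ depend on the key.

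Under $\pi^{\rm rand}$, the written bits, the current spins and the score at time $t\ge1$ are independent and uniform on their domains. At every time, each attainable assignment to a set $B$ therefore has probability at least $120^{-|B|}$. This is the claimed fairness.

**A change of variables.** Fix a time step with register content $x$, and condition on the set $\Omega$ of missing spins. Put $\tilde\sigma_v=\Pi_{|v|}(x)\sigma_v$ for $v\in\Omega$, and $\tilde\sigma_v=\sigma_v$ otherwise. Then $\tilde\sigma$ has the same distribution as $\sigma$, and $\tilde\sigma_o=\sigma_o$. The emitted signals become
$$\tilde\sigma_u^{-1}\tilde\sigma_v\ \text{ on edges},\qquad \tilde\sigma_v^{-1}\big(\Pi_L(x)(1)\big)\ \text{ at distance }L. \tag{13}$$

**Wrong keys.** Let the *null model* be the one in which all $g_l$ are the identity, and write $\mathbb P_0$ for its probabilities. If $x\ne x^*$, then by (2) and (13) the observation and $\sigma_o$ have the same joint distribution as in the null model. The next state depends on the current spins only through $\sigma_o$. Any interaction with the true model can therefore be coupled with the null model until the registers first hold $x^*$.

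In the null model, suppose that $o\in\Omega$. Multiplying all missing spins on the left by $(2\,3)$ preserves their distribution. It also preserves all signals, since $(2\,3)$ fixes $1$. But it switches the value of $\sigma_o$. A missing root spin is thus uniform given the observation. Hence, whenever $x\ne x^*$, a guess is correct with probability at most $1-q/2$.

Let $v_0=\sum_t\gamma^{t+1}(1-q/2)$, and write $V_{x^*}$ for the value under the key $x^*$. For every policy $\pi$,
$$V_{x^*}(\pi)-v_0\le\sum_t\gamma^{t+1}\,\mathbb P_0^\pi\big(x^*\in\{x^{(0)},\dots,x^{(t)}\}\big).$$
Summed over all keys, the right-hand side is at most $\sum_t\gamma^{t+1}(t+1)\le m^2$. Therefore
$$\text{each policy has value at least }v_0+\varepsilon\text{ for at most }m^2/\varepsilon\text{ keys.} \tag{14}$$

**The correct key.** Call a signal *delivered* if one of its flags goes missing. Given the spins and $\Omega$, emitted signals are delivered independently with probability $1-(1-q)^f$. Draw these delivery events in advance, and assign each signal to one of its vertices.

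Call a vertex open if its spin is missing and all of its at most $\Delta+1$ assigned delivery events occur. Vertices are open independently with probability at least $q'$. So, with probability at least $p$, an open path joins $o$ to a vertex $v$ with $|v|=L$.

On this event, multiplying the edge signals along the path, inverted where necessary, gives $\sigma_o^{-1}\tilde\sigma_v$. If $x=x^*$, the signal at $v$ is $\tilde\sigma_v^{-1}(2)$. Applying the former to the latter gives $\sigma_o^{-1}(2)$, which determines $\sigma_o$.

Consider the policy that writes $x^*$ during the first $m$ steps and decodes in this way at time $m$. In all other cases it guesses the root spin if it is observed, and tosses a fair coin if not. Its value is at least
$$v_0+\gamma^{m+1}p/2\ge v_0+p/16=v_0+2\varepsilon.$$
Every $\varepsilon$-optimal policy thus has value at least $v_0+\varepsilon$.

**Counting keys.** A learner that collects at most $N$ observations sees at most $N$ register contents. By the coupling, its success probability under $x^*$ is at most
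$$\mathbb P_0(\text{it sees }x^*)+\mathbb P_0(\text{its output is }\varepsilon\text{-optimal for }x^*).$$
By (14), the average of this bound over all keys is at most $(N+m^2/\varepsilon)2^{-m}$. Success probability $\frac12$ for every key therefore requires
$$N\ge2^{m-1}-m^2/\varepsilon.$$
Since $n\le m^{O(1)}$, this is at least $2^{n^c}$ for some $c>0$ and all large $m$. $\blacksquare$

### B.2 Graphs of polynomial growth (Lemma 3)

We use the following case of Janson [2009, Theorem 3.5]. For $1/(\Delta-1)<q''<1$, there is $\phi>0$ such that site percolation with parameter $q''$ on a uniformly random $\Delta$-regular graph with $N$ vertices has an open component of at least $\phi N$ vertices with probability $1-o(1)$, as $N\to\infty$ through even values. In particular, there are fixed $\Delta$-regular graphs $X_N$ with this property.

*Proof.* **Construction.** Choose $q'<q$ and $\beta>0$ with $q'':=q'(1-\beta)^\Delta>1/(\Delta-1)$. Place a copy of $X_N$ at each point of $\mathbb Z^2$. Cut each edge independently with probability $\beta$, and give each of the two resulting stubs an independent uniform compass direction.

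For each pair of adjacent copies, join the stubs that point toward each other by a uniformly random maximum matching. Discard unmatched stubs and merge parallel edges. The resulting graph has degree at most $\Delta$, and its balls of radius $L$ have at most $N(2L+1)^2$ vertices. Percolate it with parameter $q'$.

**Inside one copy.** Consider the components formed by open vertices and uncut edges. Assigning each edge to one endpoint shows that they dominate site percolation with parameter $q''$. So one of them has at least $\phi N$ vertices with probability $1-o(1)$.

Explore the component of a fixed vertex, testing incident edges one at a time. Each test independently produces a stub of a given direction with probability $\beta/4$. A component with at least $\phi N$ vertices requires at least $\phi N$ tests. Apply a Chernoff bound, and a union bound over starting vertices and directions. With probability $1-o(1)$, every such component has at least $\beta\phi N/8$ stubs in each direction.

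Call a copy *good* if it has a component with that many stubs in each direction, and select one such component. Copies are good independently, with probability $1-o(1)$.

**Between copies.** Condition on everything except the matchings. Each copy has at most $\Delta N$ stubs. Match the stubs of the smaller side one at a time, starting with those of its selected component. This shows that the selected components of two adjacent good copies fail to be joined with probability at most
$$\Big(1-\frac{\beta\phi}{8\Delta}\Big)^{\beta\phi N/8}=o(1).$$
These events are independent for different pairs.

The copies thus dominate independent site-bond percolation on $\mathbb Z^2$ with both parameters tending to one. For large $N$, an infinite open component exists almost surely. By Fubini's theorem, some realization of the graph has a connected component $X$ with $p_c(X)\le q'<q$. $\blacksquare$

## C Proof for Section 3: the threshold

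*Proof of Theorem 1.* **Bounded degree.** Explore the open component of a vertex in a graph of maximum degree $\Delta$. If the component has more than $\ell$ vertices, then at least $\ell$ of the first $(\Delta-1)\ell+1$ tested neighbors are open. For $q(\Delta-1)<1$, Hoeffding's inequality shows that the graph is $\kappa$-subcritical at $q$, for some $\kappa=\kappa(q,\Delta)$. Theorem 2 gives (a). Lemma 3 and Theorem 3 give (b).

**Lattices.** On a quasi-transitive graph with $q<p_c$, the size of the open component of a vertex has an exponential tail [Antunović and Veselić, 2008, Theorem 3]. So for $q<p_c(\mathbb Z^d)$, all subgraphs of $\mathbb Z^d$ are $\kappa$-subcritical with a common $\kappa$, and Theorem 2 applies. For $q>p_c(\mathbb Z^d)$, apply Theorem 3 with $X=\mathbb Z^d$. $\blacksquare$
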